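# Exact thresholds for constant inertia in Halpern-type proximal sweeps for minimization and split null point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that make one inertial step with a constant coefficient θ and then sweep through $m\ge3$ fixed proximal mappings of a Hilbert space, whose composition has a fixed point. We determine the exact threshold $\theta_m^*$ for convergence on all such problems. For $0\le\theta<\theta_m^*$ the iterates converge weakly, and with a Halpern anchor whose weights are vanishing and nonsummable they converge strongly. No safeguard on the inertial term is needed. For $\theta_m^*<\theta\le1$ they can diverge exponentially, already for projections onto planes in $\mathbb R^4$. We find $\theta_3^*=0.9248\ldots$, whereas the theory of averaged mappings guarantees convergence only up to $0.186\ldots$. We also determine the threshold of the three-step algorithm for minimization and split null point problems with arbitrary maximal monotone operators and constant resolvent parameters.

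*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 65K10, 93D10.

*Key words and phrases.* Split null point problem, convex minimization, inertial method, strong convergence, Zames–Falb multiplier.

## 1. Introduction

In what follows $\mathcal H,\mathcal H_1,\mathcal H_2$ are real Hilbert spaces. Convex functions are proper and lower semicontinuous, and
$$\operatorname{prox}_f x=\operatorname*{argmin}_y\big[f(y)+\tfrac12\|y-x\|^2\big].$$
We write $J^B_\lambda=(I+\lambda B)^{-1}$ for the resolvent of a maximal monotone operator and $P_C$ for the metric projection onto $C$.

Let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear, and let $B_1,B_2$ be maximal monotone. The *split null point problem* of Byrne, Censor, Gibali and Reich [3] asks for a zero of $B_1$ that $A$ maps to a zero of $B_2$. If this point must also minimize a convex function $g$, the solution set is
$$\Theta=\{x\in\operatorname{argmin}g:\ 0\in B_1x,\ 0\in B_2(Ax)\}.$$

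For this problem, Tiammee and Tiammee [15] combined an inertial step with the anchor of Halpern [7]. With constant resolvent parameters, their scheme is
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=\operatorname{prox}_{\eta g}y_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)J_\lambda^{B_1}\big(z_n+\gamma A^*(J_\lambda^{B_2}-I)Az_n\big).\end{cases}\tag{1.1}$$
The coefficient is clipped, $\theta_n=\min\{\mu_n,\tau_n/\|x_n-x_{n-1}\|\}$, and their argument uses $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. Inertia thus enters the proof as a negligible error. Their comparisons, however, take $\mu_n=n/(n+1)$ and $\tau_n=10^{11}/n$, which leaves the step practically unclipped. This raises the question of how much inertia a sweep of three or more steps can tolerate.

For one resolvent, Alvarez and Attouch [1] proved weak convergence without clipping for nondecreasing coefficients bounded by a constant below $1/3$. For a composition, the usual approach is to regard the whole sweep as one averaged mapping; see Maulén, Fierro and Peypouquet [11] and Cortild and Peypouquet [4]. For $m$ proximal steps and a constant coefficient θ, condition (32) of [11] becomes
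$$m\,\theta(1+\theta)<(1-\theta)^2.\tag{1.2}$$
Two proximal steps form a proximal gradient step, and the decrease of an objective function then allows every $\theta<1$ [8]. That argument is not available for three or more steps.

Our answer is expressed through the following quantities. For $m\ge3$ and $\varphi\in(0,\pi]$, put
$$q=1+\theta-\theta e^{-i\varphi},\qquad \chi=\varphi-\arg q,\qquad \Gamma_m(\chi)=\left(\frac{\cos((\pi-\chi)/m)}{\cos(\pi/m)}\right)^m .$$
Let $\theta_m^*$ be the supremum of those $\theta\in[0,1]$ for which
$$|q|<\Gamma_m(\chi)\quad\text{for all }\varphi\in(0,\pi].\tag{1.3}$$
We prove that $\theta_m^*$ is the exact threshold for a constant inertial step made once per sweep of $m$ fixed proximal mappings, provided the sweep has a fixed point.

| | $m=3$ | $m=4$ | $m\to\infty$ |
|---|---|---|---|
| Bound (1.2) | 0.1861… | 0.1547… | $\sim 1/m$ |
| Threshold $\theta_m^*$ | 0.9248… | 0.8102… | $\sim\pi^2/(4m)$ |

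Divergence above the threshold occurs for subspaces. Arbitrary convex functions therefore tolerate as much inertia as linear problems do. This is not a general property of momentum methods: the heavy ball method can be stable on quadratics and still cycle on convex functions of the same class [6, 9].

The curve $\Gamma_m$ is known from the description of Bargmann invariants [10, 14, 18], and the extremal configurations we use appear in [13]. Our convergence proof uses the multipliers of Zames and Falb [19] and Willems and Brockett [17], which Lessard, Recht and Packard [9] brought into optimization. The main new step is to construct multipliers, one for each step of the sweep, that reach the linear stability limit for every $m$. For $m=3,4$ this involves checking the signs of finitely many explicit algebraic numbers, which we list.

Section 2 collects the tools. Section 3 contains the threshold theorem and its consequences for (1.1) and for split feasibility. Section 4 gives an example.

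## 2. Preliminaries

We say that $U:\mathcal H\to\mathcal H$ is *averaged with modulus* $\kappa>0$ if
$$\|Ux-Uy\|^2+\kappa\|(I-U)x-(I-U)y\|^2\le\|x-y\|^2\quad\text{for all }x,y.\tag{2.1}$$
Resolvents, and in particular proximal mappings, have modulus 1.

**Lemma 2.1** ([2, 12]).

1. *If $f$ is convex with a 1-Lipschitz gradient, then $I-\nabla f$ is a proximal mapping.*
2. *If finitely many averaged mappings have a common fixed point, the fixed points of their composition are exactly their common fixed points.*
3. *If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in\operatorname{Fix}T$.*
4. *If $F\ne\emptyset$, $\lim\|x_n-p\|$ exists for each $p\in F$, and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly.*

**Lemma 2.2** (Perron; see [5, Section 8.2]). *Let $a_n\to a$ and $b_n\to b$ in $\mathbb C$, with $b_n\ne0$. Suppose that the roots of $r^2=ar+b$ have different moduli. Then for each root $r$, the equation $\xi_{n+1}=a_n\xi_n+b_n\xi_{n-1}$ has a solution with $\xi_{n+1}/\xi_n\to r$.*

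**Lemma 2.3.** *Let $m\ge3$.*

1. *Condition (1.3) holds for $0\le\theta<\theta_m^*$. For $\theta_m^*<\theta\le1$ we have $|q|>\Gamma_m(\chi)$ at some φ. If $\theta_m^*<1$, then (1.3) fails at $\theta=\theta_m^*$.*
2. *$\theta_m^*\le5/7$ for $m\ge5$.*
3. *$m\theta_m^*\to\pi^2/4$ as $m\to\infty$.*

*Proof.* We have $(1-\theta)\varphi\le\chi\le\varphi$ and
$$|q|^2=1+4\theta(1+\theta)\sin^2\frac\varphi2,\qquad \log\Gamma_m(\chi)=\int_{\pi-\chi}^\pi\tan\frac tm\,dt .$$
As θ increases, $|q|$ increases strictly and χ does not increase. Near $\varphi=0$, the inequality in (1.3) holds locally uniformly in $\theta<1$, so (1.3) is an open condition on $[0,1)$. This proves (1).

For $\theta=5/7$ and $\varphi=\pi/3$ we have $|q|=\sqrt{109}/7>1.49$, $\chi<0.62$ and $\Gamma_5(0.62)<1.49$. Since $\Gamma_m$ decreases with $m$, (2) follows.

For $\theta=c/m$, the ratio $\log|q|/\log\Gamma_m(\chi)$ tends uniformly to $4c\sin^2(\varphi/2)/(\varphi(2\pi-\varphi))$. Since $\sin(\varphi/2)\le\varphi(2\pi-\varphi)/\pi^2$, the maximum of this function is $4c/\pi^2$, attained at π. This proves (3). □

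From now on we write
$$Z=e^{-i\varphi},\qquad v=|1-Z|^2\in[0,4],\qquad \zeta=Zq=(1+\theta)Z-\theta Z^2 .$$
Thus $|\zeta|^2=1+\theta(1+\theta)v$, and $\zeta=|q|e^{-i\chi}$ for $\varphi\in(0,\pi]$. A Laurent series $M=\sum\mu_kZ^k$ acts on sequences by $(Mz)_n=\sum\mu_kz_{n-k}$.

**Definition 2.4.** A *multiplier* is a Laurent series with real, exponentially decaying coefficients such that $\mu_k\le0$ for $k\ne0$ and $M(1)\ge0$.

Let $m\ge2$, $\theta\in[0,1)$ and $\kappa\in(0,1]$. For $z\in\mathbb C^m$, put $z_0=\zeta z_m$ and
$$\mathcal Q(z)=\sum_{j=1}^m\operatorname{Re}\big[\overline{M_j}\,(z_j-z_{j-1})\overline{z_j}\big]-\frac{1-\kappa}2M_m(1)|z_m-z_{m-1}|^2 .\tag{2.2}$$
Multipliers $M_1,\dots,M_m$ form a *certificate* for $(m,\theta,\kappa)$ if $M_1(1)=\dots=M_m(1)$ and there is $c>0$ with $\mathcal Q(z)\ge cv|z_1|^2$ for all $z$ and φ.

By conjugation and continuity, it suffices to check this inequality for $\varphi\in(0,\pi]$.

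## 3. Main results

We work under the following assumptions.

- $m\ge2$, and $T_j=\operatorname{prox}_{f_j}$ for $j<m$, where the $f_j$ are convex functions on $\mathcal H$.
- $T_m$ is averaged with modulus $\kappa\in(0,1]$.
- $T=T_m\cdots T_1$ has a fixed point.

**Algorithm 1.** Choose $u,x_0,x_1\in\mathcal H$, $\theta\ge0$ and $\{\alpha_n\}\subset[0,1)$. For $n\ge1$, compute
$$y_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Ty_n .$$

We first show that convergence follows from the hypothesis below, and then construct certificates.

**(H)** There is a certificate for $(m,\theta,\kappa)$. Moreover, either $T_m=\operatorname{prox}_{f_m}$ and $\kappa=1$, or $M_m$ is constant.

Any $p\in\operatorname{Fix}T$ can be moved to the origin. Put $p^0=p$ and $p^j=T_jp^{j-1}$, and replace $T_j$ by $T_j(\cdot+p^{j-1})-p^j$. This replaces $T$ by $T(\cdot+p)-p$, preserves (2.1), and replaces $f_j$ by
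$$f_j(\cdot+p^j)-f_j(p^j)-\langle p^{j-1}-p^j,\cdot\rangle .$$
After this *normalization*, $T_j0=0$ and $f_j\ge f_j(0)=0$. Below, $C$ denotes a constant that may change from line to line.

**Lemma 3.1.** *Assume (H) and the normalization. There are $\varepsilon,\delta,C>0$ with the following property. Let $\{y_n\}_{n\ge1}\subset\mathcal H$ be any sequence, and let $\omega_n>0$ satisfy $1\le\omega_{n+1}/\omega_n\le1+\delta$. Put $s_n=\omega_nTy_n$ for $n\ge1$, $s_n=0$ for $n\le0$, and*
$$e_n=\omega_ny_n-(1+\theta)s_{n-1}+\theta s_{n-2},$$
$$E_N=\|s_N\|^2+\sum_{n=1}^N\big(\|s_n-s_{n-1}\|^2+\omega_n^2\|y_n-Ty_n\|^2\big).$$
*Then, for every $N$,*
$$\varepsilon E_N\le\sum_{n=1}^N\big(\langle e_n,s_n\rangle+C\|e_n\|^2\big).\tag{3.1}$$

*Proof.* When all $M_j$ equal 1, the form (2.2) is at least
$$\frac\kappa2\sum_{j\ge2}|z_j-z_{j-1}|^2+\frac{|z_1|^2+|z_m|^2}2-\operatorname{Re}(\zeta z_m\overline{z_1})\ \ge\ \frac\kappa2\sum_{j\ge2}|z_j-z_{j-1}|^2-v|z_1|^2 .$$
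Add the same small positive constant to each multiplier of the certificate and rescale. We may then assume that $M_j(1)=1$ and, with a new $c>0$,
$$\mathcal Q(z)\ge c\Big(v|z_1|^2+\sum_{j\ge2}|z_j-z_{j-1}|^2\Big).\tag{3.2}$$
Write $M_j=\nu_j(1-\sum_{k\ne0}h_{jk}Z^k)$, where $\nu_j>0$, $h_{jk}\ge0$ and $\sum_kh_{jk}<1$. Choose δ so that $\sum_kh_{jk}(1+\delta)^{|k|}\le1$ for all $j$.

Fix $N$. Redefine $\omega_n=\omega_N$ for $n>N$, and put $\omega_n=\omega_1$ for $n\le0$. Let $w_n^0=y_n$ and $w_n^j=T_jw_n^{j-1}$ for $1\le n\le N$, and let $w_n^j=0$ for $n\le0$. For $j\ge1$ set
$$\widetilde w_n^j=\sum_kh_{jk}\frac{\omega_{n-k}}{\omega_n}w_{n-k}^j .$$
We continue $w^j$ beyond $N$ by requiring $w_n^j=\widetilde w_n^j$ for $n>N$. For such $n$ we have $\omega_{n-k}\le\omega_n$, so this is the fixed point equation of a contraction in $\ell^1$.

Put $z_n^j=\omega_nw_n^j$. Then $(M_jz^j)_n=\nu_j\omega_n(w_n^j-\widetilde w_n^j)$, which vanishes for $n>N$.

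Suppose that $T_j=\operatorname{prox}_{f_j}$. Since $f_j(0)=0$, Jensen's inequality gives
$$f_j(\widetilde w_n^j)\le\sum_kh_{jk}\frac{\omega_{n-k}}{\omega_n}f_j(w_{n-k}^j).\tag{3.3}$$
The same inequality bounds $\sum_nf_j$ uniformly along the Picard iterates of the contraction, started at zero. By lower semicontinuity and Fatou's lemma, $\sum_nf_j(w_n^j)<\infty$.

For $1\le n\le N$ we have $w_n^{j-1}-w_n^j\in\partial f_j(w_n^j)$. For all other $n$ we have $f_j(\widetilde w_n^j)\ge f_j(w_n^j)$. Hence, by (3.3),
$$\begin{aligned}\sum_{n=1}^N\langle z_n^j-z_n^{j-1},(M_jz^j)_n\rangle&\le\nu_j\sum_{n\in\mathbb Z}\omega_n^2\big(f_j(\widetilde w_n^j)-f_j(w_n^j)\big)\\&\le\nu_j\sum_{n\in\mathbb Z}\omega_nf_j(w_n^j)\Big(\sum_kh_{jk}\omega_{n+k}-\omega_n\Big)\le0 .\end{aligned}\tag{3.4}$$
If $M_m=1$, we use instead the following consequence of (2.1), valid for $1\le n\le N$:
$$\langle z_n^m-z_n^{m-1},z_n^m\rangle-\tfrac{1-\kappa}2\|z_n^m-z_n^{m-1}\|^2\le0 .\tag{3.5}$$

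Apply (3.2) coordinatewise to the Fourier series $\sum_nz_n^jZ^n$, $1\le j\le m$, and use Parseval's identity. In the sum that represents $\mathcal Q$, the terms with $n\le0$ vanish and those with $n>N$ are nonpositive. For $1\le n\le N$ we have $(\zeta z^m)_n=z_n^0-e_n$. Therefore (3.4) and (3.5) give
$$cD\le\sum_{n=1}^N\langle e_n,(M_1z^1)_n\rangle,\qquad D:=\sum_{n\in\mathbb Z}\Big(\|z_n^1-z_{n-1}^1\|^2+\sum_{j\ge2}\|z_n^j-z_n^{j-1}\|^2\Big).$$
Since $|M_1-1|\le C|1-Z|$, we have
$$\sum_n\|(M_1z^1)_n-z_n^m\|^2+\sum_n\|z_n^m-z_{n-1}^m\|^2\le CD .\tag{3.6}$$
Young's inequality now bounds $cD/2$ by the right side of (3.1).

Since $(M_1z^1)_{N+1}=0$, (3.6) gives $\|z^m_{N+1}\|^2\le CD$ and hence $\|s_N\|^2\le CD$. Finally,
$$\omega_n(y_n-Ty_n)=e_n-(s_n-s_{n-1})+\theta(s_{n-1}-s_{n-2}).$$
Thus $E_N\le CD+C\sum_{n=1}^N\|e_n\|^2$, and (3.1) follows. □

**Lemma 3.2.** *Assume (H), and let $\{x_n\}$ be generated by Algorithm 1.*

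(a) *If $\alpha_n\equiv0$, then $\sum\|x_{n+1}-x_n\|^2<\infty$ and $\{x_n\}$ converges weakly to a fixed point of $T$.*

(b) *If $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n\to P_{\operatorname{Fix}T}u$ strongly.*

*Proof.* (a) Normalize at any fixed point and take $\omega_n=1$. Then $e_n=0$ for $n\ge3$, so $E_N$ is bounded. Hence $\sum\|x_{n+1}-x_n\|^2<\infty$ and $x_n-Tx_n\to0$.

For $p\in\operatorname{Fix}T$, the numbers $a_n=\|x_n-p\|^2$ satisfy
$$a_{n+1}-a_n\le\theta(a_n-a_{n-1})+\theta(1+\theta)\|x_n-x_{n-1}\|^2 .$$
As in [1], the positive parts of $a_{n+1}-a_n$ are summable, so $a_n$ converges. Lemma 2.1(3) and (4) apply.

(b) Normalize at $P_{\operatorname{Fix}T}u$, so that $\langle u,p\rangle\le0$ on $\operatorname{Fix}T$. By discarding finitely many terms, we can make $\bar\alpha=\sup\alpha_n$ as small as needed. The constants $C$ below do not depend on this choice. Put
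$$\omega_1=1,\qquad\omega_{n+1}=(1+\alpha_n/2)\omega_n,\qquad t_n=Ty_n,\qquad r_n=\alpha_n\omega_n(u-t_n/2).$$
Then $\omega_n\to\infty$. We also write
$$\sigma_n=\langle r_n,s_n\rangle,\qquad\rho_n=\alpha_n(\omega_n+\|s_n\|),\qquad R_n=\rho_{n-1}+\rho_{n-2},$$
$$\Delta_n=\|s_n-s_{n-1}\|+\|s_{n-1}-s_{n-2}\|.$$
Since $\omega_{n+1}x_{n+1}-s_n=r_n+\frac12\alpha_n^2\omega_n(u-t_n)$, for $n\ge3$ we get
$$e_n=(1+\theta)r_{n-1}-\theta r_{n-2}-\tfrac\theta2\alpha_{n-1}s_{n-2}+O\big((\alpha_{n-1}+\alpha_{n-2})R_n\big).$$
In particular $\|e_n\|\le C(R_n+\bar\alpha\Delta_n)$. Moreover $-\langle s_{n-2},s_n\rangle\le\Delta_n^2$, and $\alpha_{n-i}\|s_n\|\le R_n+\Delta_n$ for $i=1,2$. So the $n$th summand in (3.1) is at most
$$(1+\theta)\sigma_{n-1}-\theta\sigma_{n-2}+C(R_n^2+R_n\Delta_n+\bar\alpha\Delta_n^2).$$
We sum this bound and use Young's inequality, together with
$$\sum_{n=3}^N\Delta_n^2\le4E_N,\qquad\rho_n^2\le2\alpha_n^2\omega_n^2(1+\|t_n\|^2),\qquad\sigma_{N-1}\le\tfrac12\alpha_{N-1}\omega_N^2\|u\|^2 .$$
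For small $\bar\alpha$, the result is
$$\frac\varepsilon2E_N\le o(\omega_N^2)+\sum_{n<N}\alpha_n\omega_n^2\Big(\langle u,t_n\rangle-\frac14\|t_n\|^2+C\alpha_n\Big).$$
Since $\|t_n-Tt_n\|\le\|y_n-t_n\|$, it follows that
$$\frac\varepsilon2\omega_N^2\|t_N\|^2\le o(\omega_N^2)+\sum_{n<N}\alpha_n\omega_n^2\beta_n,\tag{3.7}$$
where
$$\beta_n=\langle u,t_n\rangle-\frac14\|t_n\|^2+C\alpha_n-\frac{\varepsilon}{2\alpha_n}\|t_n-Tt_n\|^2 .$$

Suppose that $\beta_n\ge\beta>0$ along a subsequence. Along it, $t_n$ is bounded and $t_n-Tt_n\to0$. A weak cluster point $p$ then lies in $\operatorname{Fix}T$ and satisfies $\langle u,p\rangle\ge\beta$, which is impossible. Hence $\limsup\beta_n\le0$.

Since $\alpha_n\omega_n^2\le\omega_{n+1}^2-\omega_n^2$, (3.7) gives $t_N\to0$. Therefore $x_N\to0$. □

The next lemma explains the role of $\Gamma_m$. Put $X=|q|^{2/m}$.

**Lemma 3.3.** *Let $\kappa=1$. Suppose that at some $\varphi\in(0,\pi]$ we have $M_j=\rho X^{j-1}e^{i\psi}$ for all $j$, with $\rho>0$. Put $w=\sqrt Xe^{-i\chi/m}$. In the variables $\xi_j=w^{j-1}z_j$, the eigenvalues of $\mathcal Q$ are*
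$$\rho\Big(\cos\psi-\sqrt X\cos\Big(\psi+\frac{\chi-2\pi l}m\Big)\Big),\qquad l=0,\dots,m-1.\tag{3.8}$$

*Proof.* Since $w^m=\zeta$, we have $\xi_0=\xi_m$ and $\mathcal Q=\rho\sum_j\operatorname{Re}[e^{-i\psi}(\xi_j-w\xi_{j-1})\overline{\xi_j}]$. Now diagonalize the cyclic shift. □

**Lemma 3.4.** *If $m\ge5$ and $0\le\theta<\theta_m^*$, there is a certificate for $(m,\theta,1)$.*

*Proof.* Let $b=1-2/m$. For $r<1$ close to 1, and with principal powers, define
$$M_j=(1-rZ)(1-r\bar Z)^b\,q^{\,j/m-1}\,\bar q^{\,(j-1)/m-1}.$$
The values $M_j(1)$ are equal and positive, and the coefficients are real and decay exponentially.

**Step 1: positivity of $\mathcal Q$.** Lemma 3.3 applies with $\rho=|M_1|$ and
$$\psi=\psi_r=\frac{2\arg(1-rZ)+\arg q}m.$$
As $r\uparrow1$, the angle $\psi_r\ge0$ increases to $(\pi-\chi)/m$. The least eigenvalue in (3.8) is therefore the one with $l=0$. It equals $\rho\,G_r\cos\psi_r$, where
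$$G_r=1-\sqrt X\cos\frac\chi m+\sqrt X\sin\frac\chi m\,\tan\psi_r .$$
The function $G_r$ is nondecreasing in $r$.

As $\varphi\to0$, we have $X=1+O(\varphi^2)$, $\chi\sim(1-\theta)\varphi$ and $m\psi_r\sim(\theta+2r/(1-r))\varphi$. So there are $r_0<1$ and $\varphi_0>0$ such that $G_r\ge\varphi^2$ on $(0,\varphi_0]$ for all $r\ge r_0$. On $[\varphi_0,\pi]$, $G_r$ converges uniformly to $G_1$, which is positive by (1.3). Hence $\mathcal Q\ge cv|z_1|^2$ for each $r$ close enough to 1.

**Step 2: signs of the coefficients.** By Lemma 2.3(2), we may assume $p:=\theta/((1+\theta)r)\le5/12$. Put $a=1-j/m$ and $a'=a+1/m$. Then $M_j$ is a positive multiple of $K(rZ)L(r/Z)$, where
$$K(Z)=\frac{1-Z}{(1-pZ)^a}=1-\sum_{n\ge1}k_nZ^n,\qquad L(Z)=\frac{(1-Z)^b}{(1-pZ)^{a'}}=1-\sum_{n\ge1}l_nZ^n .$$
Here $\sum k_n=\sum l_n=1$. It suffices to prove that $k_n,l_n\ge0$ and
$$k_n\ge\sum_{i\ge1}l_ik_{n+i},\qquad l_n\ge\sum_{i\ge1}k_il_{n+i}\qquad(n\ge1).\tag{3.9}$$
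All of this holds when both sequences are nonincreasing. (This criterion is a discrete form of an observation of Vigon [16] on Wiener–Hopf factors.)

The Taylor coefficients $c_n$ of $(1-pZ)^{-a}$ satisfy $0\le c_{n+1}\le c_n/2$. Hence $k_n=c_{n-1}-c_n$ is nonincreasing, and $k_1=1-ap$.

Write $(1-Z)^b=1-\sum g_nZ^n$, where $g_n$ decreases, and put $d_n=l_n-l_{n+1}$. For $a'=1$,
$$d_1=(1-p)(b-p)-\tfrac12b(1-b),\qquad d_n=pd_{n-1}+g_n-g_{n+1}\quad(n\ge2).$$
If $m\ge6$, then $d_1\ge\frac7{48}-\frac19>0$, so all $d_n$ are positive. If $m=5$, then
$$d_1=(p-\tfrac25)(p-\tfrac65)\ge-0.014,\qquad d_2=pd_1+0.064\ge0.058,$$
and $d_n>0$ for $n\ge2$.

For $a'<1$, the function $(1-pZ)^{-a'}$ is the average of $(1-ptZ)^{-1}$, where $t$ has the beta distribution with parameters $a'$ and $1-a'$. So $d_n$ is the corresponding average of the values above. When $m=5$, the mean of $pt$ is $pa'\le1/3$, and convexity of $d_1$ in $p$ gives $d_1\ge0$.

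The only inequality left is the second one in (3.9) for $m=5$, $j=n=1$ and $p>2/5$. In that case $l_1=b-p>0$ and
$$l_1-\sum_ik_il_{1+i}\ge d_1+(1-k_1)d_2\ge-0.014+0.32\cdot0.058>0 .\qquad\square$$

For $m=3,4$ we imitate the structure in Lemma 3.3 only at the critical frequency, by Hermite interpolation.

**Lemma 3.5.** *Let $m\in\{3,4\}$. There is a number $\theta_*$ at which (1.3) fails and such that $(m,\theta,1)$ has a certificate for every $\theta\in[0,\theta_*)$. Its value is $0.92487\ldots$ for $m=3$ and $0.81020\ldots$ for $m=4$.*

*Proof.* **Step 1: the critical point.** Put $\psi=\arccos(\sqrt X\cos(\pi/m))$ where this is defined. The equality $|q|=\Gamma_m(\chi)$ means $m\psi=\pi-\chi$, that is,
$$\operatorname{Re}\zeta+X^{m/2}\cos m\psi=0.\tag{3.10}$$
We have $\operatorname{Re}\zeta=1+\frac{3\theta-1}2v-\frac\theta2v^2$ and $X^m=1+\theta(1+\theta)v$. So the left side of (3.10) equals
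$$\frac{X^m-1}2\left(\Phi_m(X)-\frac{(1-\theta)^2}{\theta(1+\theta)}-\frac{X^m-1}{\theta(1+\theta)^2}\right),$$
where
$$\Phi_3=\frac{(X-1)(2X+1)}{X^2+X+1},\qquad\Phi_4=\frac{(X-1)(5X^2+2X+1)}{(X+1)(X^2+1)}.$$
It has a double zero at $X>1$ when
$$\theta(1+\theta)^2=\frac{mX^{m-1}}{\Phi_m'(X)},\qquad\frac{(1-\theta)^2}{\theta(1+\theta)}=\Phi_m(X)-\frac{X^m-1}{\theta(1+\theta)^2}.$$
Near the values below, the first equation determines θ continuously from $X$. The difference of the two sides of the second then changes sign within $10^{-8}$ of the listed $X_*$. This defines an exact solution $(X_*,\theta_*)$ and a corresponding $v_*$.

| $m$ | $X_*$ | $\theta_*$ | $v_*$ | β | $r$ |
|---|---|---|---|---|---|
| 3 | 1.05061263 | 0.9248759 | 0.089679 | 1.5 | 0.56 |
| 4 | 1.09563212 | 0.8102093 | 0.300674 | 0.85 | 0.54 |

The last two columns are exact constants used below. In Steps 2 and 3 we take $\theta=\theta_*$. Then (1.3) fails at $v_*$, and
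$$\psi-(\pi-\chi)/m=O((v-v_*)^2).\tag{3.11}$$

**Step 2: a semidefinite form.** Regard the following as functions of $v$ near $v_*$:
$$V_j^0=(1+\beta(v-v_*))X^{j-1},\qquad U_j^0=V_j^0\sin\varphi\,\cot\psi .$$
Let $V_j=V_{j0}+V_{j1}v$ and $U_j=U_{j0}+U_{j1}v+U_{j2}v^2$ have the same values and first derivatives at $v_*$ as $V_j^0$ and $U_j^0$. Fix the remaining freedom by requiring $U_{12}=\beta/2$ and $U_{j0}=U_{10}$. Put
$$N_j=U_j(v)+iV_j(v)\sin\varphi.$$
The coefficients, to within $2\cdot10^{-5}$, are as follows. The last column is explained in Step 3.

| $m$ | $j$ | $U_{j0}$ | $U_{j1}$ | $U_{j2}$ | $V_{j0}$ | $V_{j1}$ | $W_j$ |
|---|---|---|---|---|---|---|---|
| 3 | 1 | 0.06715 | 1.15456 | 0.75 | 0.86548 | 1.5 | −0.030 |
| 3 | 2 | 0.06715 | 1.19377 | 1.42481 | 0.86107 | 2.11354 | −0.095 |
| 3 | 3 | 0.06715 | 1.23017 | 2.18739 | 0.85400 | 2.78535 | −0.030 |
| 4 | 1 | 0.15478 | 1.28783 | 0.425 | 0.74443 | 0.85 | −0.015 |
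| 4 | 2 | 0.15478 | 1.34763 | 0.84008 | 0.73179 | 1.21007 | −0.075 |
| 4 | 3 | 0.15478 | 1.39768 | 1.34632 | 0.70994 | 1.63124 | −0.140 |
| 4 | 4 | 0.15478 | 1.43555 | 1.95737 | 0.67721 | 2.12190 | −0.006 |

Let $\mathbf Q$ be the Hermitian matrix of (2.2) with $N_j$ in place of $M_j$. Put $n_1=|\zeta N_1|^2$ and $n_j=|N_j|^2$ for $j\ge2$. With indices taken modulo $m$,
$$4\det\mathbf Q=4\prod_jU_j-\sum_jn_jU_{j+1}-\operatorname{Re}\Big(\bar\zeta\prod_jN_j\Big)\qquad(m=3),$$
$$16\det\mathbf Q=16\prod_jU_j-4\sum_jn_jU_{j+1}U_{j+2}+n_1n_3+n_2n_4-2\operatorname{Re}\Big(\bar\zeta\prod_jN_j\Big)\qquad(m=4).$$
These are polynomials in $v$. Their degree is at most $2m+1$, because $U_{12}=V_{11}/2$ removes the term $Z^{-2}$ from $N_1$.

At $v=0$ the form is $\frac12U_{10}\sum|z_j-z_{j-1}|^2$, which is semidefinite of corank one. Near $v_*$, Lemma 3.3 applies to the functions $U_j^0+iV_j^0\sin\varphi$. By (3.11), the eigenvalues with $l=0,1$ are $O((v-v_*)^2)$. Passing to $N_j$ changes each entry by $O((v-v_*)^2)$. So, in the basis that diagonalizes the comparison form, two rows of the matrix are of that order. This proves the exact factorization
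$$4^{m-2}\det\mathbf Q=v(v-v_*)^4P_m(v),\qquad\deg P_m\le2m-4 .$$
Substitution of the coefficients gives
$$P_3\approx0.92+0.33v+0.30v^2,\qquad P_4\approx0.05+0.49v-0.10v^2+0.22v^3+0.16v^4,$$
with each coefficient correct to within $0.01$. As a check, $P_3$ takes the values $1.555,\ 2.787,\ 7.055$ at $v=1,2,4$, and $P_4$ takes the values $0.823,\ 4.948,\ 19.497,\ 55.379$ at $v=1,2,3,4$. Since $0.48-0.11v+0.21v^2>0$, both polynomials are positive for $v\ge0$.

Hence the signature of $\mathbf Q$ is constant on $(0,v_*)$ and on $(v_*,4]$. Near 0, at least $m-1$ eigenvalues are positive and so is the determinant. Thus $\mathbf Q$ is positive definite on the first interval.

At $v=4$ we have $0<U_j<2U_{j-1}$ for $j\ge2$. The first $m-1$ pivots are $\pi_1=U_1$ and $\pi_j=U_j-U_j^2/(4\pi_{j-1})$. Thus $\pi_2>U_2/2$, and $\pi_3>0$ when $m=4$. So $\mathbf Q$ is positive definite on the second interval too, and it is positive semidefinite on $[0,4]$.

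**Step 3: multipliers.** Let $w=(1-r)^2/r$ and $M_j=N_j/(v+w)$. The form remains semidefinite, and the values $M_j(1)$ are equal and positive. Polynomial division gives
$$M_j=\text{const}+U_{j2}v+iV_{j1}\sin\varphi+\frac{U_j(-w)+iV_j(-w)\sin\varphi}{v+w}.$$
The polynomial part contributes $-U_{j2}\mp V_{j1}/2\le0$ to the coefficient of $Z^{\pm1}$. Since $v+w=|1-rZ|^2/r$, the fraction contributes
$$\frac{r^{k+1}}{1-r^2}\Big(U_j(-w)\mp\frac{1-r^2}{2r}V_j(-w)\Big)$$
to the coefficient of $Z^{\pm k}$, $k\ge1$. The numbers $W_j=U_j(-w)+\frac{1-r^2}{2r}|V_j(-w)|$ are listed in the table to within $10^{-3}$, and all are negative. Thus every $M_j$ is a multiplier.

**Step 4: the case $\theta<\theta_*$.** Let $q_*$ correspond to $\theta_*$ and $q$ to θ. Keep $M_2,\dots,M_m$, and replace $M_1$ by $M_1\overline{q_*}/\bar q$. This leaves $M_1(1)$ and the product $\overline{M_1}\zeta$ unchanged. The form therefore changes only by the term
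$$(\theta_*-\theta)\,\frac{(\frac12+\theta)vU_1+V_1\sin^2\varphi}{(v+w)|q|^2}\,|z_1|^2\ \ge\ cv|z_1|^2 .$$

It remains to check the signs of the new coefficients. Write the old multiplier as $\sum\mu_kZ^k$. By Step 3, $|\mu_1|\ge|\mu_2|\ge\cdots$, and there is $C_0\ge0$ with $\mu_{-k}=-C_0r^k$ for all $k\ge1$. Put $p=\theta/(1+\theta)$ and $p_*=\theta_*/(1+\theta_*)$, so that $p<p_*<1/2<r$. Up to a positive factor, the new coefficient of $Z^k$ is
$$\mu_k-(p_*-p)\sum_{i\ge1}p^{i-1}\mu_{k+i}.$$
For $k\ge1$ this is nonpositive by monotonicity. For $k\le-1$, the terms of the series with $k+i\ge0$ have a nonnegative sum, because $\mu_0\ge\sum_{i>0}|\mu_i|$. The coefficient is then at most
$$-C_0r^{|k|}\Big(1-\frac{p_*-p}{r-p}\Big)\le0 .\qquad\square$$

We can now prove the main theorem.

**Theorem 3.6.** *Let $m\ge3$.*

(i) *Let $f_1,\dots,f_m$ be convex functions on $\mathcal H$ such that $T=\operatorname{prox}_{f_m}\cdots\operatorname{prox}_{f_1}$ has a fixed point, and let $0\le\theta<\theta_m^*$. If $\alpha_n\equiv0$, Algorithm 1 converges weakly to a fixed point of $T$. If $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, it converges strongly to $P_{\operatorname{Fix}T}u$.*

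(ii) *Let $\theta_m^*<\theta\le1$. There are orthogonal projections $T_1,\dots,T_m$ onto two-dimensional subspaces of $\mathbb R^4$ with the following property. For $u=0$ and any sequence $\alpha_n\to0$ in $[0,1)$, some initial points make $\|x_n\|$ grow exponentially. The same holds for positive inertial coefficients $\theta_n\to\theta$.*

(iii) *For $\theta=\theta_m^*$ and $\alpha_n\equiv0$, there are such projections and initial points for which $\{x_n\}$ does not converge.*

(iv) *$\theta_3^*=0.92487\ldots$, $\theta_4^*=0.81020\ldots$, and $\theta_m^*\sim\pi^2/(4m)$.*

*Proof.* (i) In Lemma 3.5, condition (1.3) fails at $\theta_*$, so $\theta_m^*\le\theta_*$. Lemmas 3.4 and 3.5 therefore give (H) for every $m\ge3$, and Lemma 3.2 applies.

(ii) Identify $\mathbb R^4$ with $\mathbb C^2$. For $\tau\in[0,1]$, let $T_j$ be the projection onto the complex line spanned by
$$a_j=\big(\sqrt{1-\tau},\ \sqrt\tau\,e^{-2\pi ij/m}\big).$$
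Then $a_m=a_0$ and $Ta_0=ta_0$, where
$$t=(1-\tau+\tau e^{2\pi i/m})^m.\tag{3.12}$$
The polar equation of the chord from 1 to $e^{2\pi i/m}$ shows that $t$ runs through the closed curve $e^{is}/\Gamma_m(s)$, $0\le s\le2\pi$.

By Lemma 2.3(1), $1/\zeta(e^{-i\varphi})$ lies strictly inside this curve for some $\varphi\in(0,\pi]$. Since $1/\zeta(re^{-i\varphi})\to\infty$ as $r\downarrow0$, there are τ and $Z$ with $0<|Z|<1$ and $t\zeta(Z)=1$.

For $x_n=\xi_na_0$, the algorithm becomes
$$\xi_{n+1}=(1-\alpha_n)\,t\,\big((1+\theta_n)\xi_n-\theta_n\xi_{n-1}\big).\tag{3.13}$$
One characteristic root of the limiting equation is $1/Z$. The other has modulus $\theta|tZ|<1$. Lemma 2.2 gives a solution with $|\xi_{n+1}/\xi_n|\to1/|Z|>1$.

(iii) We have $\theta_m^*<1$, so (1.3) fails at $\theta_m^*$. The argument in (ii) gives $t\zeta(Z)=1$ with $0<|Z|\le1$ and $Z\ne1$. Take $x_n=Z^{-n}a_0$.

(iv) For $m=3,4$, Lemmas 3.2 and 3.5 give convergence for all $\theta<\theta_*$. By (ii), $\theta_*\le\theta_m^*$, so the two numbers are equal. The asymptotic formula is Lemma 2.3(3). □

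The functions in (i) need not have a common minimizer. When they do, $\operatorname{Fix}T=\bigcap_j\operatorname{argmin}f_j$ by Lemma 2.1(2). By Lemma 2.1(1), any step of the sweep may also be a gradient step of size at most $1/L$ on a convex function with an $L$-Lipschitz gradient.

We return to (1.1), first with general maximal monotone operators. For $g=0$, condition (3.14) below is the known bound for averaged mappings. The theorem shows that adding the minimization step does not lower it.

**Theorem 3.7.** *Let $\Theta\ne\emptyset$, $A\ne0$, $\eta,\lambda>0$ and $0<\gamma<2/\|A\|^2$. Put $\kappa=1-\gamma\|A\|^2/2$. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and let $\theta_n\equiv\theta\in[0,1)$. If*
$$\theta(1+\theta)<\kappa(1-\theta)^2,\tag{3.14}$$
*then the sequence (1.1) converges strongly to $P_\Theta u$. For every $\kappa,\theta\in(0,1)$ satisfying the reverse strict inequality, there is such a problem in $\mathbb R^2$ for which (1.1) diverges exponentially from suitable initial points.*

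*Proof.* The mapping $S=I+\gamma A^*(J_\lambda^{B_2}-I)A$ is averaged with modulus $\kappa'=2/(\gamma\|A\|^2)-1$. Since $\|a\|^2+\kappa'\|b\|^2\ge\frac{\kappa'}{1+\kappa'}\|a+b\|^2$, the mapping $T_2=J_\lambda^{B_1}S$ has modulus κ. Let $T_1=\operatorname{prox}_{\eta g}$.

If $Sx=x$ and $p\in\Theta$, then
$$0=\langle(I-J_\lambda^{B_2})Ax,\,Ax-Ap\rangle\ge\|(I-J_\lambda^{B_2})Ax\|^2.$$
So Lemma 2.1(2) gives $\operatorname{Fix}(T_2T_1)=\Theta$.

Take $M_1=1+b(1-Z)$ with $b=\kappa(1-\theta)$, and $M_2=1$. Then
$$2\mathcal Q=(2\operatorname{Re}M_1-1+\kappa)|z_1|^2+(1+\kappa)|z_2|^2-2\operatorname{Re}\big[(\kappa+\overline{M_1}\zeta)z_2\overline{z_1}\big].$$
Using $1+\kappa(1-\zeta)=M_1+\kappa\theta(1-Z)^2$, we find that the determinant of this form is
$$(1+\kappa)\big[\kappa(1-\theta)^2-\theta(1+\theta)\big]v+\kappa\theta^3(1+b)v^2 .$$
Under (3.14), minimizing over $z_2$ gives $\mathcal Q\ge cv|z_1|^2$. Thus (H) holds, and Lemma 3.2(b) applies.

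For the converse, take $\mathcal H_1=\mathcal H_2=\mathbb C$, $A=I$, $\gamma=2(1-\kappa)$, $g=0$ and $u=0$. For small $\tau>0$, let $\lambda B_1x=i\kappa\tau x$ and $\lambda B_2x=i\tau x/2$. Then $\Theta=\{0\}$, and $T_2T_1$ is multiplication by a number $t$ with
$$-\log t=i\tau+\tfrac12\kappa\tau^2+O(\tau^3).$$
Also $\log\zeta(e^\sigma)=(1-\theta)\sigma-\frac12\theta(1+\theta)\sigma^2+O(\sigma^3)$. The small solution of $t\zeta(e^\sigma)=1$ therefore satisfies
$$(1-\theta)\operatorname{Re}\sigma=\frac{\tau^2}2\Big(\kappa-\frac{\theta(1+\theta)}{(1-\theta)^2}\Big)+O(\tau^3)<0 .$$
We conclude as in (3.13), with $Z=e^\sigma$. □

For $\gamma=1/\|A\|^2$, the threshold in Theorem 3.7 is $\sqrt5-2=0.236\ldots$. It is almost four times larger when the operators are subdifferentials.

**Corollary 3.8.** *Let $B_1=\partial f$ and $B_2=\partial h$ for convex functions $f$ and $h$, let $0<\gamma\le1/\|A\|^2$, and keep the other assumptions of Theorem 3.7, apart from (3.14). If $0\le\theta<\theta_3^*$, then (1.1) converges strongly to $P_\Theta u$. The constant $\theta_3^*$ cannot be increased in this class.*

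*Proof.* The mapping $\gamma A^*(I-\operatorname{prox}_{\lambda h})A$ is the 1-Lipschitz gradient of a convex function. By Lemma 2.1(1), $S$ is a proximal mapping, so Theorem 3.6(i) applies with $m=3$. For sharpness, take $A=I$ and $\gamma=1$, and let $g,h,f$ be the indicator functions of the three planes in Theorem 3.6(ii). □

When $f$ and $h$ are the indicator functions of closed convex sets $C$ and $Q$, the corollary covers the minimization and split feasibility problem, with $\Theta=\operatorname{argmin}g\cap C\cap A^{-1}(Q)$.

## 4. A numerical example

**Example 4.1.** Take the three planes from the proof of Theorem 3.6 with $\tau=1/60$. They meet only at 0. With $A=I$, $\gamma=1$ and $u=0$, the scheme (1.1) reduces on the third plane to (3.13), where $t\approx0.92625+0.04116\,i$.

The following table lists the larger modulus ϱ of the roots of $r^2-t(1+\theta)r+t\theta=0$. This is the asymptotic factor per sweep of the dominant solution.

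| θ | 0 | 0.5 | 0.9 | 0.92 | 0.93 | 1 |
|---|---|---|---|---|---|---|
| ϱ | 0.927 | 0.855 | 0.987 | 0.997 | 1.003 | 1.039 |

The value $\theta=0.5$ lies far outside (1.2), yet here it roughly halves the number of sweeps needed for high accuracy. Stability is lost between 0.92 and 0.93. With the unclipped coefficients $\theta_n=n/(n+1)$, the dominant solution eventually grows by about 3.9% per sweep.

## 5. Conclusion

For a constant inertial step made once per sweep of $m\ge3$ fixed proximal mappings, the convergence threshold over all convex problems with a fixed point is the threshold for planes in $\mathbb R^4$. Below it, vanishing and nonsummable anchor weights give strong convergence without any clipping. For (1.1) with $\gamma=1/\|A\|^2$, the threshold is $\sqrt5-2$ for general maximal monotone operators and $0.9248\ldots$ for subdifferentials.

The convergence proofs use that the inertial coefficient and the mappings do not change from sweep to sweep. We have not determined the thresholds for varying resolvent parameters, or the behavior of the anchored iteration exactly at the thresholds.
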